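# An Exchange Approach to Causal Factorization in Finite Horizon Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sensors reach actuators through a network, every transmitted number has a cost. Aspeel, Nylof, Li and Ozay proved that a linear finite-horizon controller, written as a block-lower-triangular matrix $\mathbf K$, splits into a causal linear encoder and decoder that use exactly $\operatorname{rank}\mathbf K$ real scalar messages. They also gave an algorithm that finds this splitting. We give a simpler proof of both claims. Among the bases of the row space formed by rows of $\mathbf K$, we take one whose indices have the smallest sum. One classical basis exchange shows that the resulting factorization is causal, and the same step identifies it with the output of the algorithm. No induction, elimination or case distinction is needed. We also derive their second theorem, the equality of the ranks of the controller and its Youla parameter, directly from one affine constraint of system level synthesis.

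## I. Introduction

A networked controller can compute at both ends of its communication link. The sensor compresses its measurements into a few messages, and the actuator expands those messages into inputs. A rank factorization of a linear controller gives the fewest linear messages, but it may require a message before the measurements in it exist. The main theorem of Aspeel, Nylof, Li and Ozay [1, Theorem 1] says that this can always be avoided without extra messages. This note proves that theorem by one extremal choice.

*1) Related works:* Causal factorization was introduced in [1], where the proof follows the row spaces of all the leading row submatrices of $\mathbf K$. Aspeel, Bako and Ozay [2] gave a row-by-row induction that also covers approximate factorizations. The theorem is applied to multi-agent systems in [3].

The existence claim has older relatives. For square blocks, it is a finite-dimensional case of Ringrose's theorem, published by Erdos [4]: an operator of rank $r$ in a nest algebra is a sum of $r$ rank-one operators in that algebra. Hadwin and Harrison [5, Theorem 7] prove this in arbitrary vector spaces. The factorization computed in [1] is the transpose of the column-row factorization associated with the reduced echelon form [6], [7], and the selected indices are known as the row rank profile [8].

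Our tool comes from the theory of optimal matroid bases [9], [10]: a basis of minimum weight cannot be improved by a Steinitz exchange. Neither this principle nor the factorization is new. We have not seen the principle used to prove the theorem of [1].

*2) Contributions:* First, we prove [1, Theorem 1] in full, for all finite horizons and block sizes and including the correctness of the algorithm. The earlier proofs assemble the factors in stages. Ours takes one ordinary rank factorization and shows that the required zeros are already there. Second, we prove [1, Theorem 2] without the parametrization lemma invoked in its original proof. Our proofs rely on none of the cited results.

*3) Notation:* We write $A_{l,:}$ for row $l$ of $A$, and $A_{1:l,:}$ for its first $l$ rows. Signals over $t=0,\dots,T$ are stacked chronologically and written in bold. Let $N=(T+1)n_u$ and $M=(T+1)n_y$. For an index ranging over the $N$ inputs, the *time* of $tn_u+i$, with $1\le i\le n_u$, is $t$. Times of the $M$ measurement indices are defined likewise. A matrix in $\mathbb R^{N\times M}$ is *$(n_u,n_y)$-block-lower-triangular* if each row of time $t$ vanishes in all columns of time greater than $t$. The same term is used for other block sizes. Empty sums are zero, so matrices of rank zero need no special treatment.

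## II. Problem statement

We use the setting of [1]. The plant is

$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t, \tag{1}
$$

with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$, measurement $y_t\in\mathbb R^{n_y}$ and noises $w_t,v_t$. Polyhedra $\mathcal X_t,\mathcal U_t,\mathcal W_t,\mathcal V_t$ are given.

**Constraint 1 (Safety).** Whenever $x_0\in\mathcal X_0$ and $(w_t,v_t)\in\mathcal W_t\times\mathcal V_t$ for $0\le t<T$, the closed loop satisfies $(u_t,x_{t+1})\in\mathcal U_t\times\mathcal X_{t+1}$ for $0\le t<T$.

A controller with $r$ scalar messages consists of an encoder $\mathbf E\in\mathbb R^{r\times M}$ and a decoder $\mathbf D\in\mathbb R^{N\times r}$:

$$
\mathbf m=\mathbf E\mathbf y,\qquad \mathbf u=\mathbf D\mathbf m. \tag{2}
$$

Message $k$ is sent at a time $t_k$. It cannot depend on later measurements or affect earlier inputs.

**Constraint 2 (Causality).** There are integers $0\le t_1\le\dots\le t_r\le T$ such that, for each $k$, row $k$ of $\mathbf E$ vanishes at times after $t_k$ and column $k$ of $\mathbf D$ vanishes at times before $t_k$.

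**Example 1 (An exchange restores causality).** Take $n_u=n_y=1$ and $T=2$. The following controller is factored first through its rows 2 and 3, then through its rows 1 and 2:

$$
\begin{bmatrix}1&0&0\\1&1&0\\3&2&0\end{bmatrix}
=\begin{bmatrix}-2&1\\1&0\\0&1\end{bmatrix}\begin{bmatrix}1&1&0\\3&2&0\end{bmatrix}
=\begin{bmatrix}1&0\\0&1\\1&2\end{bmatrix}\begin{bmatrix}1&0&0\\1&1&0\end{bmatrix}.
$$

The first factorization is not causal, since $u_0=-2m_1+m_2$ uses messages that contain $y_1$. But the nonzero coefficient of $m_2$ in this equation is exactly what allows row 1 to replace row 3 in the encoder. That replacement gives the second factorization, which is causal with $(t_1,t_2)=(0,1)$. ▲

**Problem 1.** Minimize $r$ over the controllers (2) for the plant (1) that meet Constraints 1 and 2.

## III. Method

### A. Causal factorization by exchange

**Definition 1 (Causal factorization [1]).** A *causal factorization of $\mathbf K\in\mathbb R^{N\times M}$ with band $r$* is a pair $(\mathbf D,\mathbf E)\in\mathbb R^{N\times r}\times\mathbb R^{r\times M}$ that satisfies $\mathbf K=\mathbf{DE}$ and Constraint 2.

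The theorem refers to the following procedure.

> **Algorithm 1** (from [1]). Input: a block-lower-triangular $\mathbf K\in\mathbb R^{N\times M}$.
>
> 1. For $l=1,\dots,N$, compute $r_l=\operatorname{rank}\mathbf K_{1:l,:}$.
> 2. For $k=1,\dots,r_N$, find the least $l$ with $r_l=k$ and set $\mathbf E_{k,:}=\mathbf K_{l,:}$.
> 3. For $l=1,\dots,N$, solve $\mathbf K_{l,:}=\sum_{k\le r_l}\mathbf D_{l,k}\mathbf E_{k,:}$ and set $\mathbf D_{l,k}=0$ for $k>r_l$.
> 4. Return $(\mathbf D,\mathbf E)$.

**Theorem 1** ([1, Theorem 1]). *Let $\mathbf K\in\mathbb R^{N\times M}$ be $(n_u,n_y)$-block-lower-triangular, of rank $r$. Then $\mathbf K$ has a causal factorization with band $r$, and Algorithm 1 computes one.*

The idea is visible in Example 1. A message that is used too early can be exchanged for an earlier one. If the messages are already as early as possible, this cannot happen.

*Proof.* Among all bases of the row space formed by rows of $\mathbf K$, take one whose indices $c_1<\dots<c_r$ have the smallest sum. Stack these rows into $\mathbf E$, and let $\mathbf D$ be the unique matrix with $\mathbf K=\mathbf{DE}$. Then

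$$
\mathbf D_{l,k}\ne0\quad\Longrightarrow\quad c_k\le l. \tag{3}
$$

Indeed, if $\mathbf D_{l,k}\neq0$, the equation $\mathbf K_{l,:}=\sum_j\mathbf D_{l,j}\mathbf K_{c_j,:}$ can be solved for $\mathbf K_{c_k,:}$. Replacing row $c_k$ by row $l$ therefore gives a basis again, and its index sum cannot be smaller.

Let $t_k$ be the time of row $c_k$, so that $t_1\le\dots\le t_r$. Column $k$ of $\mathbf D$ vanishes before $t_k$ by (3). Row $k$ of $\mathbf E$ vanishes after $t_k$ because it is row $c_k$ of $\mathbf K$. This proves existence.

By (3), the chosen rows among the first $l$ rows form a basis of their span, so $r_l=\#\{k\mid c_k\le l\}$. Hence step 2 of the algorithm produces our $\mathbf E$. Our $\mathbf D$ satisfies step 3 by (3), and by uniqueness no other matrix does. ∎

**Corollary 1** ([1, Corollary 1]). *Suppose that some block-lower-triangular controller $\mathbf u=\mathbf{Ky}$ meets Constraint 1, and let $\mathbf K^*$ have minimum rank among these controllers. Then the optimal value of Problem 1 is $\operatorname{rank}\mathbf K^*$, and Algorithm 1 applied to $\mathbf K^*$ gives an optimal pair.*

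*Proof.* Safety depends only on the product $\mathbf{DE}$, so Theorem 1 gives a feasible pair with $\operatorname{rank}\mathbf K^*$ messages. Conversely, take any feasible pair with $r$ messages. If $\mathbf D_{l,k}\mathbf E_{k,j}\ne0$, then the time of $j$ is at most $t_k$, which is at most the time of $l$. Thus $\mathbf{DE}$ is block-lower-triangular and safe, and $r\ge\operatorname{rank}\mathbf{DE}\ge\operatorname{rank}\mathbf K^*$. ∎

### B. System level synthesis (SLS)

To search for $\mathbf K^*$, the authors of [1] pass to the SLS variables, in which safety is a convex constraint. Their second theorem shows that this change preserves the objective.

Let $Z$ be the matrix that delays a stacked state signal by one step. Put $\mathcal A=\operatorname{blkdiag}(A_0,\dots,A_{T-1},0)$ and $\mathcal B=\operatorname{blkdiag}(B_0,\dots,B_{T-1},0)$. The SLS variables $\mathbf\Phi_{xx},\mathbf\Phi_{xy},\mathbf\Phi_{ux},\mathbf\Phi_{uy}$ have the block sizes indicated by their subscripts, and $\mathbf\Phi_{uy}$ is the Youla parameter. Of the two affine constraints assumed in [1], we need only the first:

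$$
\begin{bmatrix}I-Z\mathcal A&-Z\mathcal B\end{bmatrix}
\begin{bmatrix}\mathbf\Phi_{xx}&\mathbf\Phi_{xy}\\\mathbf\Phi_{ux}&\mathbf\Phi_{uy}\end{bmatrix}
=\begin{bmatrix}I&0\end{bmatrix}. \tag{4}
$$

**Theorem 2** (cf. [1, Theorem 2]). *Suppose that the four SLS variables are block-lower-triangular and satisfy (4). Then $\mathbf\Phi_{xx}$ is invertible, and $\mathbf K=\mathbf\Phi_{uy}-\mathbf\Phi_{ux}\mathbf\Phi_{xx}^{-1}\mathbf\Phi_{xy}$ has the same rank as $\mathbf\Phi_{uy}$.*

*Proof.* Because of the delay $Z$, both $I+Z\mathcal B\mathbf\Phi_{ux}$ and $I+\mathbf\Phi_{ux}Z\mathcal B$ are lower triangular with unit diagonal, hence invertible. By (4), the first equals $(I-Z\mathcal A)\mathbf\Phi_{xx}$, so $\mathbf\Phi_{xx}$ is invertible. With $X=\mathbf\Phi_{xx}^{-1}\mathbf\Phi_{xy}$, we have

$$
\begin{bmatrix}\mathbf\Phi_{xx}&\mathbf\Phi_{xy}\\\mathbf\Phi_{ux}&\mathbf\Phi_{uy}\end{bmatrix}
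\begin{bmatrix}-X\\I\end{bmatrix}=\begin{bmatrix}0\\\mathbf K\end{bmatrix}.
$$

Multiplying on the left by $\begin{bmatrix}I-Z\mathcal A&-Z\mathcal B\end{bmatrix}$ and using (4) gives $X=Z\mathcal B\mathbf K$. Therefore

$$
\mathbf\Phi_{uy}=\mathbf K+\mathbf\Phi_{ux}X=(I+\mathbf\Phi_{ux}Z\mathcal B)\mathbf K, \tag{5}
$$

and the ranks agree. ∎

**Remark 1.** Identity (5) and its use are due to [1]. There it is obtained from the lemma that the SLS constraints parametrize the closed-loop responses. The multiplication above replaces that lemma in this proof. ◆

## IV. Comparison with earlier proofs

The table lists the routes to Theorem 1, or to its existence claim, that we know. It omits the final translation of zero patterns into transmission times, which all of them need.

| Route | Construction | What must be established |
|---|---|---|
| Leading ranks [1] | Select a row at each rank increase, then solve one restricted system per row | For every $l$, the first $l$ rows and the first $r_l$ selected rows have the same span |
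| Row-by-row updates [2] | Enlarge $(\mathbf D,\mathbf E)$ by one of two rules | An inductive invariant under both rules, and the final number of messages |
| Echelon form [6]–[8] | Sweep through $\mathbf K^\top$ pivot by pivot | Existence of the echelon form, and the factorization it encodes |
| Standard rank-one deflation (Wedderburn) | Subtract a rank-one term through a pivot in the first nonzero row | The rank drops by one, the remainder stays triangular, and induction applies |
| Nest algebras [5] | Build a triangular idempotent onto the range | An induction that adds one compatible rank-one idempotent at a time |
| This note | Choose one basis | Implication (3) |

Each earlier route follows a sequence of subspaces, partial factors or remainders. Our existence proof has no such sequence and never arranges for an entry to vanish. The identity $\mathbf K=\mathbf{DE}$ and the number of messages hold from the start, and the zeros follow from solving one equation for one of its terms. The ranks $r_l$ appear only at the end, because Algorithm 1 is stated in terms of them.

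The proofs in [1] and [2] are already short, so the gain is mainly in structure. The methods of [2] and [5] also reach approximate factorizations and arbitrary nests, respectively, which we do not treat.

## V. Conclusion

For a linear finite-horizon controller, a basis of rows with the smallest index sum gives a causal implementation with the fewest linear scalar messages. Any violation of causality would supply an exchange that lowers the sum. This observation proves the causal factorization theorem of [1] and the correctness of its algorithm. One block multiplication then transfers the message count to the Youla parameter.
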